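# Counting and enclosing the local minimizers of a sum of generalized polynomial ratios in fixed dimension, for exponents in general position

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a sum of ratios of generalized polynomials, with real exponents, under generalized polynomial constraints, on a box in the positive orthant where the denominators do not vanish. Let the number of variables be fixed, and let the exponents be in general position, with condition number $\kappa$. We prove that the number of local minimizers is then bounded by a polynomial in $\kappa$ and the total number of terms. The bound holds for every choice of coefficients, includes degenerate minimizers, and allows any number of ratios and constraints. Under the same hypotheses, a subdivision algorithm based on linear programming keeps only polynomially many boxes at every depth. It encloses all local minimizers to accuracy $\epsilon$ using linear programs whose number and size are polynomial in $\kappa$, the number of terms and $\log(1/\epsilon)$. For bounded independent random exponents with bounded densities, $\kappa$ is polynomially bounded with high probability.

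**Keywords** Global optimization · Generalized polynomial · Sum of ratios · Number of local minimizers · Cluster problem · Linear programming · Smoothed analysis

## 1 Introduction

We study the problem

$$
(\mathrm P)\quad
\begin{cases}
\min & h(x)=\displaystyle\sum_{j=1}^p \frac{n_j(x)}{d_j(x)}\\
\text{s.t.} & g_k(x)\le 0,\quad k=1,\dots,M,\\
& x\in X=\prod_{i=1}^N[\underline x_i,\overline x_i],
\end{cases}
$$

where $p\ge1$, $M\ge0$, $0<\underline x_i<\overline x_i<\infty$, and no $d_j$ vanishes on $X$. Each of $n_j,d_j,g_k$ is a nonempty sum of terms $c_tx^{\gamma_t}$ with $c_t\in\mathbb R\setminus\{0\}$ and $\gamma_t\in\mathbb R^N$. Weights of either sign on the ratios are absorbed in the numerators. We number all the terms of the problem by $t=1,\dots,S$.

Shen and Yuan (2007) approach (P) by adding $2p$ variables, taking logarithms, and solving linear relaxations on successively bisected boxes. Their convergence analysis gives no bound on the number of linear programs. Convex hierarchies have since been developed for sums of rational functions (Bugarin et al. 2016) and for generalized polynomials (Chandrasekaran and Shah 2016). Such methods are needed because (P) has many local minimizers. This raises two questions. How many can there be? And can a short sequence of linear programs locate all of them?

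The known answers to the first question are exponential. The bounds of Khovanskii (1991) and Bihan and Sottile (2007) are exponential in the square of the number of terms, and count only nondegenerate solutions. Polynomial bounds on the expected number of solutions are known for systems with Gaussian coefficients in fixed dimension (Bürgisser et al. 2019). Ratios bring a further obstacle, which even a polynomial bound for all systems in fixed dimension would not remove. Adding variables makes the dimension grow with $p$, and clearing denominators creates exponentially many terms.

For $N=1$, clearing denominators leads to a sum of products of sparse polynomials. The bound of Koiran et al. (2015) for such sums is exponential, and a recent preprint shows that no polynomial bound holds for them in general (arXiv:2612.49731). For rational exponents one can use the theorems of Bézout or Bernstein, as Lezeau and Lotz (2026) do for sums of logistic ratios. The result then depends on a common denominator of the exponents.

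The second question runs into the cluster problem: the number of boxes that survive near a minimizer may grow without bound as the boxes shrink. The analyses of Du and Kearfott (1994) and Kannan and Barton (2017), and the exclusion regions of Schichl et al. (2014), control this effect through growth or nonsingularity conditions at the solution. Their constants depend on the coefficients.

We answer both questions under a hypothesis on the exponents alone. It asks that certain differences of exponent vectors be in general position (Assumption 1), and it has a condition number $\kappa\ge1$. Put

$$
Z=\bigl(S^9\kappa^2\log(S\kappa)\bigr)^N. \tag{1}
$$

Throughout, constants implied by $O(\cdot)$ depend only on $N$. We prove the following.

- Under Assumption 1, (P) has $O(Z)$ local minimizers, for all coefficients and all boxes (Theorem 1).
- Under Assumption 1, a subdivision algorithm keeps $O(Z)$ boxes at each depth. It encloses every local minimizer to accuracy $\epsilon$, in scaled logarithmic coordinates, with $O(Z\log(1/\epsilon))$ linear programs. These have polynomial size for fixed $N$ (Theorem 2). No constraint qualification or second-order condition is needed.
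- If the exponents are independent, lie in $[-1,1]$ and have densities at most $1/\sigma$, then with probability at least $1-\delta$ Assumption 1 holds and $\kappa=O(S^{4N}/(\sigma\delta))$ (Theorem 3). The coefficients may be chosen after the exponents are drawn.

The proof writes the optimality conditions as the rank deficiency of a matrix of entire functions. The ratios enlarge this matrix but add no variables. We show that the matrix can be nearly rank deficient only where an explicit convex function is strongly convex. An integration by parts in complex space turns this fact into a count.

Several of the tools are borrowed. Locating zeros by comparing the sizes of terms is the basic idea of tropical geometry; see Ergür et al. (2020) for real exponents. Monge–Ampère measures were applied to the mean density of zeros of exponential sums by Kazarnovskii (1981). Our integration by parts is modelled on the inequalities of Chern et al. (1969) and Błocki (1993). The pruning test combines Taylor models (Berz and Hoffstätter 1998) with the division theorem of Skoda (1972).

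Section 2 derives the rank condition and the count. Section 3 gives the algorithm and its complexity. Section 4 treats random exponents and three examples, and Sect. 5 concludes.

## 2 A rank condition and the number of its solutions

### 2.1 General position and the rank condition

We identify each function $f\in\{n_j,d_j,g_k\}$ with the set of indices of its terms. The *blocks* are the sets $n_j\cup d_j$ and the sets $g_k$. Let $e_1,\dots,e_S$ be the unit vectors of $\mathbb R^S$. Let $\mathcal V$ consist of

- the vectors $e_t-e_s$, where $t\ne s$ lie in the same block;
- the vectors $(e_t-e_s)-(e_{t'}-e_{s'})$, where $t\in n_j$, $s\in d_j$, $t'\in n_{j'}$, $s'\in d_{j'}$ and $j\neq j'$.

Then $|\mathcal V|\le S^4$, and the entries of each $v\in\mathcal V$ sum to zero on each block. Write $\gamma(v)=\sum_t v_t\gamma_t$ and $\Gamma=\max_{v\in\mathcal V}|\gamma(v)|$. Vector norms are Euclidean, and $s_{\min}$ denotes the least singular value.

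**Assumption 1** Let $I\subseteq\{1,\dots,N\}$, and let $v_1,\dots,v_l\in\mathcal V$ be linearly independent, with $1\le l\le|I|$. Then the restrictions of $\gamma(v_1),\dots,\gamma(v_l)$ to the coordinates in $I$ are linearly independent.

The *condition number* $\kappa\ge1$ is the maximum of $\Gamma/s_{\min}$ over all the $|I|\times l$ matrices formed by these restricted vectors. For $N=1$, the assumption says that the exponents within a block are distinct, and that no numerator-minus-denominator difference of exponents occurs in two ratios. Independence over the rationals is not required.

Assumption 1 is in force in Sects. 2 and 3. We use the variables $y=\Gamma\log x$, which divides all exponents by $\Gamma$. We also divide the terms of each block by the monomial of one of them. This changes neither the objective, nor the feasible set, nor the Fritz John points, nor the vectors $\gamma(v)$.

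Each point of the box lies in the relative interior of one of its $3^N$ faces. Fix a face of dimension $\nu\ge1$, and absorb the fixed variables in the coefficients. The functions now have the form $f(y)=\sum_{t\in f}c_te^{\gamma_t\cdot y}$ with $\gamma_t\in\mathbb R^\nu$, and

$$
|\gamma_t|\le1,\qquad |\gamma(v)|\le 1,\qquad \Bigl|\sum_{i=1}^l\xi_i\gamma(v_i)\Bigr|\ge\frac{|\xi|}{\kappa}. \tag{2}
$$

The last inequality holds for independent $v_1,\dots,v_l\in\mathcal V$ with $l\le\nu$ and all $\xi\in\mathbb C^l$. We extend each $f$ to $\mathbb C^\nu$.

For $a\in\mathbb R^\nu$ define

$$
|f|_a=\max_{t\in f}|c_t|e^{\gamma_t\cdot a},\qquad f^a=\frac f{|f|_a},\qquad \rho_j(a)=\frac{|n_j|_a}{|d_j|_a},\qquad H(a)=\max_j\rho_j(a).
$$

Let $q=1+2p+M\le S+1$. A vector $u\in\mathbb C^q$ has an entry $u_0$ and one entry $u_f$ for each function $f$. For $z\in\mathbb C^\nu$, let $J_a(z)$ be the $(q+\nu-1)\times q$ matrix that sends $u$ to

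$$
d_j^a(z)\,u_{n_j}-\frac{\rho_j(a)}{H(a)}\,u_0\qquad(j=1,\dots,p), \tag{3a}
$$

$$
n_j^a(z)\,u_{n_j}+d_j^a(z)\,u_{d_j}\qquad(j=1,\dots,p), \tag{3b}
$$

$$
g_k^a(z)\,u_{g_k}\qquad(k=1,\dots,M), \tag{3c}
$$

$$
\sum_f u_f\nabla f^a(z). \tag{3d}
$$

The *residual* at $z$ is $\operatorname{res}(z)=s_{\min}(J_{\operatorname{Re}z}(z))$.

**Lemma 1** *Let $a,b\in\mathbb R^\nu$ and $z\in\mathbb C^\nu$.*

(i) *If $y$ is a Fritz John point of* (P) *in the relative interior of the face, then $J_a(y)$ is not injective.*

(ii) $\|J_a(z)\|\le 2S\,e^{|\operatorname{Re}z-a|}$.

(iii) $s_{\min}(J_a(z))\ge e^{-2|a-b|}\,s_{\min}(J_b(z))$.

*Proof* (i) The gradients of the active bounds are linearly independent, so the multipliers $\lambda_0,\dots,\lambda_M$ of $h,g_1,\dots,g_M$ are not all zero. They satisfy $\lambda_kg_k(y)=0$, and $\lambda_0\nabla h(y)+\sum_k\lambda_k\nabla g_k(y)=0$ in the free variables. A nonzero kernel vector is therefore given by

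$$
u_0=\lambda_0H(a),\quad u_{n_j}=\frac{\lambda_0|n_j|_a}{d_j(y)},\quad u_{d_j}=-\frac{\lambda_0|d_j|_a\,n_j(y)}{d_j(y)^2},\quad u_{g_k}=\lambda_k|g_k|_a .
$$

(ii) If $f$ has $S_f$ terms, then $|f^a(z)|$ and $|\nabla f^a(z)|$ are at most $S_fe^{|\operatorname{Re}z-a|}$. Since $3\sum_fS_f^2+p\le4S^2$, the bound holds for the Frobenius norm.

(iii) We have $J_a(z)=\Lambda J_b(z)\Lambda'$ with diagonal matrices $\Lambda,\Lambda'$. Here $\Lambda'$ multiplies $u_f$ by $|f|_b/|f|_a$ and $u_0$ by $H(b)/H(a)$. The matrix $\Lambda$ multiplies the $j$th row (3a) by $\rho_j(a)/\rho_j(b)$ and fixes the other rows. By (2), the piecewise affine functions $\log|f|_a$, $\log\rho_j(a)$ and $\log H(a)$ are 1-Lipschitz in $a$. So all these diagonal entries are at least $e^{-|a-b|}$. □

### 2.2 Where the residual can be small

For $v\in\mathcal V$ let $\ell_v(y)=\sum_tv_t(\log|c_t|+\gamma_t\cdot y)$. This is an affine function with gradient $\gamma(v)$. Set

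$$
\theta=\frac1{16S^3\kappa},\qquad \eta=\frac{\theta^2}{4S},\qquad L=\log\frac1\eta=\log(1024\,S^7\kappa^2).
$$

Let $E$ be the set of $y\in\mathbb R^\nu$ such that $|\ell_v(y)|\le L$ for $\nu$ linearly independent vectors $v\in\mathcal V$.

**Lemma 2** *If $\operatorname{res}(z)<e^{-2L}$, then $\operatorname{Re}z\in E$.*

*Proof* Put $y=\operatorname{Re}z$. There is a vector $u$ whose largest entry has modulus 1 and for which $|J_y(z)u|\le\sqrt q\,\eta^2\le\eta$. For $t\in f$ let

$$
b_t=c_te^{\gamma_t\cdot z}/|f|_y,\qquad w_t=u_fb_t .
$$

Then $|w_t|\le|b_t|\le1$. In each $f$ choose an index $t(f)$ with $|b_{t(f)}|=1$.

Let $V\subseteq\mathcal V$ consist of the following vectors, each with a coefficient $\xi_v$:

- the *term vectors* $v=e_t-e_{t(f)}$ for $t\in f\setminus\{t(f)\}$, with $\xi_v=w_t$;
- the *ratio vectors* $v^j=e_{t(n_j)}-e_{t(d_j)}$, with $\xi_{v^j}=u_{n_j}n_j^y(z)$.

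These vectors are the edges of a forest on $\{1,\dots,S\}$. Hence they are linearly independent, and $|V|\le S$.

The sum $\sum_{t\in f}w_t$ equals $\xi_{v^j}$ for $f=n_j$. By (3b) and (3c), it is within $\eta$ of $-\xi_{v^j}$ for $f=d_j$, and within $\eta$ of $0$ for $f=g_k$. By (3d), $|\sum_tw_t\gamma_t|\le\eta$. Writing $\gamma_t=(\gamma_t-\gamma_{t(f)})+\gamma_{t(f)}$, we obtain

$$
\Bigl|\sum_{v\in V}\xi_v\gamma(v)\Bigr|\le(1+p+M)\eta\le S\eta. \tag{4}
$$

Some $f$ has $|u_f|\ge1/(2S)$. This is clear unless $|u_0|=1$. In that case take $j$ with $\rho_j(y)=H(y)$, and (3a) gives $S|u_{n_j}|\ge1-\eta\ge1/2$. For this $f$, express $w_{t(f)}$ through the sum $\sum_{t\in f}w_t$ and the other $w_t$. This gives

$$
\frac1{2S}\le|w_{t(f)}|\le\eta+\sum_{v\in V}|\xi_v|. \tag{5}
$$

Let $V'=\{v\in V:|\xi_v|\ge\theta\}$. From (5) and (4),

$$
\sum_{v\in V'}|\xi_v|\ge\frac1{4S},\qquad \Bigl|\sum_{v\in V'}\xi_v\gamma(v)\Bigr|\le2S\theta=\frac1{8S^2\kappa}.
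$$

The first inequality shows that $(\xi_v)_{v\in V'}$ has norm at least $1/(4S^2)$. If $|V'|\le\nu$, the second inequality would contradict (2). Therefore $|V'|\ge\nu+1$.

For a term vector $v=e_t-e_{t(f)}$ in $V'$ we have $\theta\le|b_t|=e^{\ell_v(y)}\le1$, so $|\ell_v(y)|\le L$.

Now let $v^j\in V'$. Then $|u_{n_j}|\ge\theta/S$, and (3b) gives $|d_j^y(z)|\ge\theta-\eta\ge\theta/2$. By (3a),

$$
1\ge\frac{\rho_j(y)}{H(y)}\ge\frac{\theta^2}{2S}-\eta=\eta .
$$

If $v^j$ and $v^{j'}$ are distinct members of $V'$, then $v=v^j-v^{j'}$ belongs to $\mathcal V$, and $|\ell_v(y)|=|\log(\rho_j(y)/\rho_{j'}(y))|\le L$.

If $V'$ contains ratio vectors, subtract one of them from the other ratio vectors and discard it. At least $\nu$ independent vectors of $\mathcal V$ remain, and all of them satisfy $|\ell_v(y)|\le L$. □

We need two properties of $E$. Call $a\in\mathbb R^\nu$ a *node* if $\ell_{v_1}(a)=\dots=\ell_{v_\nu}(a)=0$ for some independent $v_1,\dots,v_\nu\in\mathcal V$. By (2), each such family determines exactly one node, and

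$$
|y-a|\le\kappa\sqrt\nu\,\max_i|\ell_{v_i}(y)|\qquad(y\in\mathbb R^\nu). \tag{6}
$$

There are at most $S^{4\nu}$ nodes, and none unless $\nu\le S$. Every point of $E$ lies within $\kappa\sqrt\nu L$ of a node.

Next, put

$$
\varphi(y)=3L\kappa^2\sum_{v\in\mathcal V}\sqrt{L^2+\ell_v(y)^2},\qquad R=3L\kappa^2S^4 .
$$

The function $\varphi$ is smooth, convex and $R$-Lipschitz. Its Hessian is

$$
3L^3\kappa^2\sum_{v\in\mathcal V}(L^2+\ell_v^2)^{-3/2}\,\gamma(v)\gamma(v)^{T}.
$$

Since $3>2^{3/2}$, (2) gives

$$
\nabla^2\varphi(y)\succeq I\qquad(y\in E). \tag{7}
$$

### 2.3 Counting approximate solutions

The next lemma concerns arbitrary holomorphic maps. A set is *$\epsilon$-separated* if its points are at mutual distance at least $\epsilon$.

**Lemma 3** *Let $R,A\ge1$, $a\in\mathbb R^\nu$ and $\mathbb B=\{z\in\mathbb C^\nu:|z-a|<7R\}$. Let $F$ be a holomorphic vector-valued map on $\mathbb B$ with $|F|\le1$. Let $\varphi:\mathbb R^\nu\to\mathbb R$ be smooth, convex and $R$-Lipschitz. Suppose that at every $z\in\mathbb B$*

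$$
\nabla^2\varphi(\operatorname{Re}z)\succeq I\qquad\text{or}\qquad|F(z)|\ge e^{-A}. \tag{8}
$$

*Let $m>3(\nu+2)!\,(26A)^\nu$ be an integer and let $0<\epsilon\le1$. Then there is no $\epsilon$-separated set of $m$ points $z$ with $|z-a|\le R$ and $|F(z)|\le(\epsilon/16R)^m$.*

*Proof* Suppose that $z_1,\dots,z_m$ are such points. We first turn them into exact zeros. With the Hermitian product linear in its first argument, let

$$
P(z)=\sum_{i=1}^mF(z_i)\prod_{k\ne i}\frac{\langle z-z_k,\,z_i-z_k\rangle}{|z_i-z_k|^2}.
$$

On $\mathbb B$ we have $|z-z_k|\le8R$, so $|P|\le m2^{-m}\le e^{-A}/2$. The holomorphic map $G=F-P$ vanishes at each $z_i$. For $0<\delta\le1$ define

$$
U(z)=\log\frac15\Bigl(|G(z)|^2+\prod_{i=1}^m\frac{|z-z_i|^2}{(8R)^2}+\delta^2\Bigr).
$$

The expression in parentheses is a positive sum of squared moduli of holomorphic functions. So $U$ is smooth and plurisubharmonic. Moreover $U\le0$ on $\mathbb B$, and $U\ge-2A-\log20\ge-5A$ wherever the second alternative of (8) holds.

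Next we choose a weight:

$$
\Phi(z)=12R^2+4\bigl(\varphi(\operatorname{Re}z)-\varphi(a)\bigr)-|z-a|^2,\qquad \chi=\max(\Phi,0).
$$

The Lipschitz bound gives $\Phi\le16R^2-(|z-a|-2R)^2$. Thus $\chi\le16R^2$, and $\chi=0$ for $|z-a|\ge6R$. The same bound gives $\chi\ge7R^2$ for $|z-a|\le R$.

Write $dd^c=\frac{\mathrm i}{2\pi}\partial\bar\partial$ and $\beta=dd^c|z|^2$. In this normalization a ball of radius $r$ has $\beta^\nu$-measure $r^{2\nu}$, and

$$
\int_{\mathbb C^\nu}\bigl(dd^c\log(1+|z|^2)\bigr)^\nu=1 .
$$

The complex Hessian of $\Phi$ is $\nabla^2\varphi(\operatorname{Re}z)-I$. Hence $dd^c\Phi\ge-\beta$ everywhere, and $dd^c\Phi\ge0$ wherever the first alternative of (8) holds. Under either alternative,

$$
U\,dd^c\Phi\le5A\,\beta. \tag{9}
$$

For $0\le k\le\nu$ let

$$
I_k=\int_{\mathbb B}\chi^{k+2}\,(dd^cU)^k\wedge\beta^{\nu-k}.
$$

For $k\ge1$ the function $\chi^{k+2}$ is of class $C^2$ and has compact support in $\mathbb B$. It satisfies $dd^c(\chi^{k+2})\ge(k+2)\chi^{k+1}dd^c\Phi$. The form $T=(dd^cU)^{k-1}\wedge\beta^{\nu-k}$ is closed and positive. Integrating by parts twice, and using $U\le0$ and (9), we get

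$$
I_k=\int U\,dd^c(\chi^{k+2})\wedge T\le(k+2)\int\chi^{k+1}\,U\,dd^c\Phi\wedge T\le5A(k+2)\,I_{k-1}.
$$

Since $I_0\le(16R^2)^2(6R)^{2\nu}$, it follows that for every $\delta$

$$
I_\nu\le\tfrac12(\nu+2)!\,(5A)^\nu(16R^2)^2(6R)^{2\nu}. \tag{10}
$$

Now let $\delta\to0$. The function $U(z_i+\delta\zeta)-\log(\delta^2/5)$ converges, in $C^2$ on compact sets of $\zeta$, to

$$
\log\bigl(1+|G'(z_i)\zeta|^2+\alpha_i|\zeta|^2\bigr)
$$

for some $\alpha_i>0$. A linear change of variables turns this into $\log(1+|\zeta|^2)$. So each $z_i$ receives mass at least 1 from $(dd^cU)^\nu$ in the limit, and

$$
\liminf_{\delta\to0} I_\nu\ge m(7R^2)^{\nu+2}.
$$

Comparison with (10) gives $m\le\frac12(16/7)^2(\nu+2)!\,(180A/7)^\nu$. This contradicts the choice of $m$. □

We return to (P), with $\varphi$ and $R$ as in Sect. 2.2. From now on

$$
A=22qR,\qquad m=\bigl\lfloor3(\nu+2)!\,(26A)^\nu\bigr\rfloor+1 .
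$$

Then $m=O((S^5\kappa^2L)^\nu)$, and so $S^{4\nu}m=O(Z)$.

**Lemma 4** *For $0<\epsilon\le1$, every $\epsilon$-separated subset of*

$$
\bigl\{z\in\mathbb C^\nu:\ |\operatorname{Im}z|\le1,\ \operatorname{res}(z)\le(\epsilon/16R)^m\bigr\}
$$

*has fewer than $S^{4\nu}m$ points.*

*Proof* Let $z$ be in this set. Since $(16R)^{-m}<e^{-2L}$, Lemma 2 and (6) give a node $a$ with $|z-a|\le\kappa\sqrt\nu L+1\le R$. It suffices to show that fewer than $m$ of the points lie within $R$ of any one node $a$.

Let $F(z)$ be the vector of all $q\times q$ minors of $J_a(z)/(2Se^{7R})$. By the Cauchy–Binet formula, $|F(z)|$ is the product of the singular values of this matrix. By Lemma 1(ii), these are at most 1 on $\mathbb B$.

If $z\in\mathbb B$ and $\operatorname{Re}z\notin E$, then Lemmas 1(iii) and 2 show that each singular value is at least

$$
\frac{e^{-14R-2L}}{2Se^{7R}}\ge e^{-22R}.
$$

Hence $|F(z)|\ge e^{-A}$. Together with (7), this proves (8).

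For $|z-a|\le R$, Lemma 1(iii) gives $|F(z)|\le e^{-7R}s_{\min}(J_a(z))\le\operatorname{res}(z)$. Lemma 3 now applies. □

**Theorem 1** *Under Assumption 1, problem* (P) *has at most*

$$
C_N\bigl(S^9\kappa^2\log(S\kappa)\bigr)^N
$$

*Fritz John points, where $C_N$ depends only on $N$. In particular, it has at most this many local minimizers, whatever the coefficients and the box.*

*Proof* By Lemma 1(i), the Fritz John points in the relative interior of a face of positive dimension have residual 0. Every finite set of them is $\epsilon$-separated for some $\epsilon$. So Lemma 4 bounds their number by $S^{4\nu}m=O(Z)$. Sum over the faces and add the $2^N$ vertices of the box. Every local minimizer is a Fritz John point. □

## 3 Subdivision algorithm and its complexity

### 3.1 A linear programming test

We continue to work on one face. To exclude a cube, we look for an approximate polynomial left inverse of $J_a$ on it.

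For a matrix $Y(\zeta)$ of power series, let $\|Y\|_1$ be the sum of the absolute values of all coefficients of all entries. This norm is submultiplicative. It bounds the operator norm of $Y(\zeta)$ when all $|\zeta_i|\le1$.

Let $Q=a+[-r,r]^\nu$ with $r\le1/(4\nu)$, and write $J(\zeta)=J_a(a+r\zeta)$. Each term of (P) enters $J$ through multiples of $e^{r\gamma_t\cdot\zeta}$, with factors whose absolute values sum to at most $2+\nu\le3\nu$. Also $r\sum_i|\gamma_{t,i}|\le1/4$. Hence $\|J\|_1\le5\nu S$, and the Taylor polynomial of degree $D$ differs from $J$ by at most $3\nu S\,4^{-D}$ in this norm.

Let $T$ be a real polynomial matrix of degree at most $D$ with

$$
\|J-T\|_1\le\epsilon_D:=4\nu S\,4^{-D}.
$$

For instance, take the Taylor polynomial with its coefficients rounded to $O(D+\log S)$ binary digits. Consider

$$
\mathrm{LP}(Q,D):\qquad\min_Y\ \|YT-I\|_1+\epsilon_D\|Y\|_1,
$$

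where $Y$ ranges over the real $q\times(q+\nu-1)$ polynomial matrices of degree at most $D$. This is a linear program with $O(S^2D^\nu)$ variables and constraints.

**Lemma 5** (i) *If the value of* $\mathrm{LP}(Q,D)$ *is less than 1, then $J_a(y)$ is injective for all $y\in Q$.*

(ii) *Let $0<\tau\le1$, and put*

$$
\mu=\Bigl(\frac{\tau}{45S}\Bigr)^q,\qquad K=2^{q+1}24^\nu q(q+\nu)\mu^{-2\nu-1},\qquad D(\tau)=\lceil\log_2(26\nu SK)\rceil .
$$

*If $\operatorname{res}(a+r\zeta)\ge\tau$ on the polydisc $\Delta=\{\zeta\in\mathbb C^\nu:\max_i|\zeta_i|<4\}$, then the value of* $\mathrm{LP}(Q,D(\tau))$ *is at most $1/2$.*

*Proof* (i) Some $Y$ satisfies $\|YJ-I\|_1\le\|YT-I\|_1+\epsilon_D\|Y\|_1<1$. So $Y(\zeta)J(\zeta)$ is invertible on $[-1,1]^\nu$.

(ii) We use the following case of Skoda (1972, Théorème 1), obtained with $\alpha=2$ and zero weight. If $F=(F_B)$ is a finite family of holomorphic functions on $\Delta$ with $\mu\le|F|\le1$, then there is a holomorphic family $\psi=(\psi_B)$ with

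$$
\sum_B\psi_BF_B=1,\qquad\int_\Delta|\psi|^2\le2\mu^{-4\nu-2}\operatorname{vol}\Delta .
$$

On $\Delta$ we have $|r\zeta|\le1$. By Lemma 1, the singular values of $\tilde J=J/(6S)$ lie in $[\tau/(45S),1]$. So the result applies to the minors $F_B=\det(\Pi_B\tilde J)$, where $\Pi_B$ selects a set $B$ of $q$ rows. The sub-mean value inequality on unit polydiscs gives $|\psi|\le2\cdot4^\nu\mu^{-2\nu-1}$ for $\max_i|\zeta_i|\le3$.

The matrix

$$
Y_0=\frac1{6S}\sum_B\psi_B\operatorname{adj}(\Pi_B\tilde J)\,\Pi_B
$$

satisfies $Y_0J=I$. There are at most $2^{q+\nu}$ sets $B$, and each adjugate has norm at most 1. By Cauchy's inequalities, every Taylor coefficient of order $k$ of an entry of $Y_0$ has modulus at most $2^{q+1}8^\nu\mu^{-2\nu-1}3^{-k}$. Since $J$ has real coefficients, we may replace the coefficients of $Y_0$ by their real parts.

Let $Y$ be the truncation of $Y_0$ at degree $D=D(\tau)$. The sum of $(2/3)^{|\omega|}$ over all multi-indices $\omega$ is $3^\nu$. Therefore $\|Y\|_1\le K$ and $\|Y-Y_0\|_1\le K2^{-D}$. Finally,

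$$
YT-I=(Y-Y_0)J+Y(T-J).
$$

So the objective value at $Y$ is at most $5\nu SK2^{-D}+2\epsilon_DK\le13\nu SK2^{-D}\le1/2$. □

### 3.2 The algorithm

The input includes a tolerance $0<\epsilon\le1/2$ and the number $\kappa$. Any upper bound for $\kappa$ may be used in its place. Computing $\kappa$ takes $O(S^{4N})$ singular value computations of order at most $N$.

**Branching rule:** A cube is divided into $2^\nu$ congruent cubes.

**Algorithm statement:** Put the vertices of the box in a list $\mathcal L$. Then carry out the following steps for each face of dimension $\nu\ge1$.

*Step 0* Start with one cube, of side at least 1, that contains the face.

*Step 1* Branch on every current cube, and delete the cubes that miss the face. Let $2r$ be the new side length.

*Step 2* If $r>1/(4\nu)$, do the following for each cube, with center $a$. Delete it unless $|\ell_v(a)|\le L+\sqrt\nu\,r$ for $\nu$ linearly independent vectors $v\in\mathcal V$.

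*Step 3* If $r\le1/(4\nu)$, set $\tau=(r/16R)^m$. Delete each cube $Q$ for which $\mathrm{LP}(Q,D(\tau))$ has value less than 1.

*Step 4* If $2r>\epsilon$, go to Step 1. Otherwise add to $\mathcal L$ one point of the face from each remaining cube, and stop.

**Theorem 2** *Under Assumption 1, the following hold for all coefficients and all boxes.*

(i) *Every Fritz John point of* (P), *and hence every local minimizer, differs from some point of $\mathcal L$ by at most $\epsilon$ in each coordinate of $y=\Gamma\log x$.*

(ii) *At every depth $O(Z)$ cubes survive. In particular, $|\mathcal L|=O(Z)$.*

(iii) *The algorithm solves $O(Z\log(1/\epsilon))$ linear programs. Each has $O\bigl(S^2(Z\log(S\kappa/\epsilon))^N\bigr)$ variables and constraints.*

*Proof* (i) Let $y$ be a Fritz John point in the relative interior of a face of positive dimension. By Lemmas 1(i) and 2, $y\in E$. Each $\ell_v$ is 1-Lipschitz, so Step 2 never deletes a cube containing $y$. By Lemmas 1(i) and 5(i), neither does Step 3.

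(ii) Suppose first that $r>1/(4\nu)$. By (6), the center of a surviving cube lies within $\kappa\sqrt\nu(L+\sqrt\nu r)=O(\kappa Lr)$ of a node. The centers lie on a grid of spacing $2r$. So there are $O(S^{4\nu}(\kappa L)^\nu)=O(Z)$ of them.

Now suppose that $r\le1/(4\nu)$. By Lemma 5(ii), each surviving cube, with center $a$, yields a point $z\in a+r\Delta$ with $\operatorname{res}(z)<(r/16R)^m$. This point has $|\operatorname{Im}z|\le1$.

Divide the cubes into $5^\nu$ classes according to their grid indices modulo 5. Two centers in one class differ by at least $10r$ in some coordinate. So the points $z$ of one class are $r$-separated. By Lemma 4, fewer than $5^\nu S^{4\nu}m=O(Z)$ cubes survive.

(iii) Step 3 is executed only for $\epsilon/4<r\le1/4$, hence at $O(\log(1/\epsilon))$ depths. By (ii), it treats $O(Z)$ cubes at each depth. Moreover,

$$
D(\tau)=O\bigl(Sm\log(R/\epsilon)\bigr)=O\bigl(Z\log(S\kappa/\epsilon)\bigr),
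$$

which gives the stated size. □

The list also yields an approximate global solution. Suppose that (P) is feasible, with optimal value $h^*$. Let $K_0$ be a Lipschitz constant of $h$ and the $g_k$ on the box, for the maximum norm in $y$. By Theorem 2(i), some point of $\mathcal L$ satisfies $g_k\le K_0\epsilon$ for all $k$ and $h\le h^*+K_0\epsilon$. One finds such a point by minimizing $h$ over the listed points that satisfy the first condition.

## 4 Random exponents and examples

We now show that Assumption 1 typically holds with a polynomially bounded $\kappa$. The model is that of smoothed analysis (Spielman and Teng 2004). It covers arbitrary bounded exponents perturbed by independent uniform noise of width $\sigma$. The singular value estimate is a standard argument; compare Sankar et al. (2006).

**Theorem 3** *Let all exponent vectors lie in $[-1,1]^N$. Suppose that at most one exponent vector in each block is fixed, and that the entries of the others are independent random variables with densities at most $1/\sigma$. Let $0<\delta<1$. With probability at least $1-\delta$, Assumption 1 holds and*

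$$
\kappa=O\bigl(S^{4N}/(\sigma\delta)\bigr).
$$

*On this event, Theorems 1 and 2 hold with $Z=O\bigl(S^{12N^2+10N}(\sigma\delta)^{-3N}\bigr)$, simultaneously for all instances of* (P) *with these exponents.*

*Proof* Fix $I$ and $v_1,\dots,v_l$ as in Assumption 1. Consider the $S\times l$ matrix with columns $v_i$. Its rows sum to zero on each block, so deleting the rows of the fixed exponents leaves a matrix of rank $l$. Choose $l$ of the remaining rows that form an invertible matrix $V_0$. Its entries lie in $\{0,\pm1\}$, so $\|V_0^{-1}\|=O(1)$.

Condition on all exponent vectors except the $l$ chosen ones. The matrix in Assumption 1 then equals $(W+W_0)V_0$. Here $W_0$ is fixed, and the $|I|\times l$ matrix $W$ has independent entries with densities at most $1/\sigma$.

If $s_{\min}(W+W_0)\le s$, then some column lies within $\sqrt N s$ of the span of the others. Condition on those other columns. Since $l\le|I|$, there is a unit vector orthogonal to them, and one of its coordinates has modulus at least $N^{-1/2}$. Its inner product with the remaining column therefore has density at most $\sqrt N/\sigma$. Summing over the columns gives

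$$
\Pr\bigl[s_{\min}(W+W_0)\le s\bigr]\le2N^2s/\sigma .
$$

There are $O(S^{4N})$ choices of $I$ and $v_1,\dots,v_l$, and $\Gamma\le4\sqrt N$. A union bound proves the estimate for $\kappa$. The last claim follows from $Z\le(S^{10}\kappa^3)^N$. □

*Example 1 (the degree must grow with $N$).* Let $b\ge1$ be an integer. With $y=\log x\in[0,8b]^N$ and no further constraints, take

$$
h=\sum_{i=1}^N G(y_i),\qquad G(s)=\sum_{k=0}^b\frac{2}{e^{s-8k}+e^{8k-s}} .
$$

This instance has $S=3N(b+1)$ terms. We have $G(8k)\ge1$ for $0\le k\le b$, and $G(8k+4)<0.1$. Consider any of the $b^N$ cells $\prod_i[8k_i,8k_i+8]$. The minimum $h_0$ of $h$ on the cell is at most $0.1N$, while $h\ge h_0+0.9$ on its boundary.

Change every exponent entry by at most $1/(32bN^2)$. All terms are positive, so $h$ changes by a factor between $e^{-1/(2N)}$ and $e^{1/(2N)}$. Since $h_0(e^{1/N}-1)\le0.2$, each cell still has a local minimizer in its interior. Thus order $S^N$ local minimizers survive every perturbation of this size, which is of order $1/S$. The degree of the polynomial in Theorem 3 must therefore grow at least linearly with $N$.

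*Example 2 (degenerate minimizers are covered).* Let $h(x)=(x-1)^4/x^{1/2}$ on $[1/2,2]$. Assumption 1 holds with $\kappa=8$, although $h''(1)=0$. Suppose that a method prunes by lower bounds that fall short of the minimum by order $r^2$ on intervals of length $r$. It must then keep order $r^{-1/2}$ intervals near $x=1$. The algorithm of Sect. 3 keeps a bounded number.

*Example 3 (some hypothesis is necessary).* The function $x_1/x_2+x_2/x_1$ on $[1,2]^2$ is minimized along the whole diagonal. The exponent differences of the two ratios are parallel, so Assumption 1 fails. The count in Theorem 1 and the short list in Theorem 2 are both impossible here.

## 5 Concluding remarks

In fixed dimension and for exponents in general position, one condition number of the exponents controls both the number of local minimizers of (P) and the number of linear programs needed to enclose them. The coefficients enter neither bound, and the number of ratios enters only through the number of terms.

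The results have three limitations. First, Assumption 1 excludes many structured models, for instance those in which a numerator and its denominator share a monomial. Second, the list $\mathcal L$ may contain points that are not near any minimizer, and the algorithm does not decide exact feasibility. Third, the polynomials have high degree, and we make no claim of practical efficiency.

Two questions remain open. One is whether the exponent of $S$ in Theorem 3 can be reduced from order $N^2$ to order $N$. The other is whether the dependence on $\kappa$ can be made polylogarithmic.
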